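# Fitted Q-Iteration with Continuous Actions: A Short Proof of the Adaptive-Data Bound and the Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haußmann, Çelikok and Kandemir (2026) bound the policy loss of fitted Q-iteration (FQI) with adaptively collected batches and compact action spaces, and show that the resulting exponents are minimax optimal. We give a shorter proof under the same assumptions. Error propagation reduces to one pointwise identity, summed along two trajectories. One exponential moment controls the regression, including misspecification, without the empirical norm. Smoothed measures are replaced by a single random point on a segment in the action space. Both lower bounds follow from one calculation with $\log x\le x-1$. No constant gets worse, and the argument extends to smoothness above two.

## 1 Introduction

*Fitted Q-iteration (FQI)* builds $\widehat Q_{k+1}$ by a least-squares fit to the labels $R+\gamma\max_a\widehat Q_k(S',a)$ and acts greedily on the last fit. Haußmann, Çelikok and Kandemir (2026), cited below as HCK, study it when the sampling rule may depend on the whole past and the actions form a continuum. Their main result (their Section 4.2) bounds the policy loss under a transfer condition. Their Theorem 1 states the rates that follow and their optimality. We prove both.

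**Four Steps.** The analysis propagates Bellman residuals to the policy, bounds the residuals on the data, carries that bound over to the greedy actions, and constructs hard instances. Each step in HCK passes through auxiliary objects. Table 1 lists them and what replaces them.

*Table 1: The Two Proofs.*

| Step | HCK | This paper |
|---|---|---|
| Propagation | two-sided operator induction, then decompositions of the $Q$-loss and the $V$-loss | one identity, summed along two trajectories (Proposition 2) |
| Regression | a noise bound and two comparisons between the empirical and the design norm | one exponential moment (Theorem 3) |
| Transfer | three smoothing operations on measures, one with a signed kernel built from an inscribed ball | the point $b+t(U-b)$ (Lemma 5) |
| Lower bounds | two arguments through Pinsker's inequality | one linear inequality (Theorem 7) |

**Theorem 1 (Informal; HCK).** *Run FQI with exact least squares on $N=nK$ transitions, with $K\ge(1-\gamma)^{-1}\log N$ of this order. Suppose that the class is Bellman complete with polylogarithmic metric entropy, and that the data have a density floor. Let $d_S,d_A$ be the state and action dimensions. Ignoring logarithms and factors free of $N$, the expected policy loss is at most*

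- *$N^{-1/2}$ for finite actions or under a norm equivalence in the action;*
- *$N^{-\beta/(d_A+2\beta)}$ for residuals of smoothness $\beta\le2$ in the action;*
- *$N^{-1/(d_S+d_A+2)}$ for residuals that are Lipschitz in state and action.*

*The first two rates assume bounded transition densities, while the third allows deterministic dynamics. The second exponent is optimal among all learners. The third is optimal among learners that sample states from bounded densities.*

**Contributions.** *(i)* We derive the main result of HCK (Theorem 4) from an exact identity for action gaps. *(ii)* We obtain their localized residual bound and their rates with smaller constants (Theorem 3, Corollary 6). *(iii)* We recover both lower bounds at once, with the same constants (Theorem 7). No lemma of HCK is used. The only results we cite in proofs are two textbook facts that make the objects well defined.

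**Related Work.** *Propagation.* HCK follow Munos (2007), who already bounds the signed error along optimal and greedy trajectories. Chen and Jiang (2019) give a short recursion for FQI. It passes through policies that are greedy for $\max\{\widehat Q_k,Q^*\}$, which the transfer condition of HCK does not cover. Closest to our argument are the telescoping bounds of Xie and Jiang (2020, Theorem 2), for a single function, and of Song et al. (2023), for a finite horizon. We telescope across iterations, starting from the occupancy in the performance-difference identity of Kakade and Langford (2002). The cancellation is that of potential-based shaping (Ng et al., 1999).

*Regression.* Bounding the variance of an excess squared loss by its mean is classical. For adaptive data it appears, with Freedman's inequality, in Agarwal et al. (2012) and Song et al. (2023, Lemma 3). We apply it to pairs of functions and keep the exponential moment, in the style of Zhang (2006).

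*Transfer and lower bounds.* Antos et al. (2007) control Lipschitz functions of the action by their integrals. HCK remark that smoothing amounts to an interpolation at each state. They also use a homothety to bound volumes, and the weights $(2,-1)$ in their signed kernel. We combine these by averaging a finite difference, a standard device of approximation theory (DeVore and Lorentz, 1993). The hard instances are those of HCK and come from continuum-armed bandits (Kleinberg, 2004; Bubeck et al., 2011). Our linear inequality is a Fano-type bound (see Gerchinovitz et al., 2020). The later analysis of Lin et al. (2026) treats a different problem, with function-valued actions and mixing data.

## 2 Setting and error propagation

The state space $S$ is a Borel subset of a Polish space and the action space $A$ is compact metric. The model consists of a transition kernel $P$, a reward $r$ with $|r|\le R_{\max}$, a discount $\gamma\in(0,1)$ and an initial law $\rho$. We write
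$$Pu(s,a)\triangleq\int u\,dP(\cdot\mid s,a),\qquad V_Q(s)\triangleq\max_aQ(s,a),\qquad T^*Q\triangleq r+\gamma PV_Q .$$
A *greedy selector* of $Q$ is a Borel map $S\to A$ that attains $V_Q$.

**Assumption 1 (Model).** The reward is upper semicontinuous (USC) and $P$ is weakly continuous.

**Assumption 2 (Class).** The class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ consists of USC functions bounded by $B\ge R_{\max}/(1-\gamma)$. The space $\Theta$ is Borel and $\theta\mapsto f_\theta$ is continuous for $\|\cdot\|_\infty$. Put $B_{\rm res}\triangleq R_{\max}+(1+\gamma)B$.

We use two facts from Bertsekas and Shreve (1978, Propositions 7.29, 7.31 and 7.33).

- If $f$ is bounded and Borel and $q$ is a kernel between Borel spaces, then $\int f(x,y)\,q(dy\mid x)$ is Borel in $x$. It is USC if $f$ is USC and $q$ is weakly continuous.
- If $X$ is metrizable and $f$ is USC on $X\times A$, then $\max_af(\cdot,a)$ is USC and is attained by a Borel map $X\to A$.

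So $T^*$ is a $\gamma$-contraction of the complete space of bounded USC functions. Its fixed point $Q^*$ satisfies $|Q^*|\le B$, and $V^*\triangleq V_{Q^*}$. The value of a policy $\pi$ is the bounded solution of $V^\pi(s)=\int(r+\gamma PV^\pi)(s,a)\,\pi(da\mid s)$, and
$$\operatorname{Loss}(\pi)\triangleq\|V^*-V^\pi\|_{1,\rho}.$$

Assumption 2 makes $f_\theta(s,a)$ jointly USC, so there is a jointly Borel greedy selector $g(\theta,s)$. By the same facts, $V_{f_\theta}$, $T^*f_\theta$ and $V^{g(\theta,\cdot)}$ are jointly Borel, the last as a limit of fixed-point iterates. Every extremum over $\Theta$ below is of a continuous function, and so reduces to a countable dense set. This settles measurability.

**Two Trajectories.** Let $K\ge1$ and $Q_0,\dots,Q_K\in\mathcal F$, and let $\pi_k,\pi^*$ be greedy selectors of $Q_k,Q^*$. With $V_k\triangleq V_{Q_k}$, the residuals and the action gaps are
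$$e_k\triangleq Q_{k+1}-T^*Q_k,\qquad G_k\triangleq V_k-Q_k\ge0,\qquad G^*\triangleq V^*-Q^*\ge0 .$$
Let $\rho_t$ be the law of the state after $t$ steps of $\pi_K$ from $\rho$, and let $\bar\rho\triangleq(1-\gamma)\sum_{t\ge0}\gamma^t\rho_t$.

Start two trajectories from $\bar\rho$. One plays $\pi_K,\pi_{K-1},\dots,\pi_1$ in turn, and the other always plays $\pi^*$. Their state–action laws after $K-1-k$ transitions are
$$\nu_k\triangleq(\bar\rho\otimes\delta_{\pi_K})P^{\pi_{K-1}}\cdots P^{\pi_{k+1}},\qquad \nu_k^*\triangleq(\bar\rho\otimes\delta_{\pi^*})(P^{\pi^*})^{K-1-k}.$$
Here $\bar\rho\otimes\delta_\pi$ is the law of $(s,\pi(s))$ for $s\sim\bar\rho$, and $P^\pi$ makes one transition and then acts by $\pi$.

**Proposition 2 (Residuals to loss).** *Under Assumptions 1 and 2,*
$$(1-\gamma)\operatorname{Loss}(\pi_K)\le\sum_{k<K}\gamma^{K-1-k}\int e_k\,d(\nu_k-\nu_k^*)+4B\gamma^K. \tag{1}$$

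The proof (Appendix A) rests on the pointwise identity
$$e_k+G_{k+1}-G^*=u_{k+1}-\gamma Pu_k,\qquad u_k\triangleq V_k-V^*. \tag{2}$$
Its right side telescopes along any trajectory, and each of our two trajectories makes one of the gaps vanish.

## 3 Adaptive data and least squares

From now on $Q_k=\widehat Q_k\triangleq f_{\widehat\theta_k}$ are the FQI iterates, and $\pi_K=\widehat\pi_K\triangleq g(\widehat\theta_K,\cdot)$.

**Assumption 3 (Adaptive batches).** For $k<K$ there are $\sigma$-fields $\mathcal H_{k,0}\subseteq\dots\subseteq\mathcal H_{k,n}\subseteq\mathcal H_{k+1,0}$, and $\widehat\theta_k$ is $\mathcal H_{k,0}$-measurable. The $i$-th transition of round $k$ is $\mathcal H_{k,i}$-measurable. It consists of a state–action pair $X_{k,i}$, a reward with $|R_{k,i}|\le R_{\max}$ and a next state $S'_{k,i}$. Given $\mathcal H_{k,i-1}$ and $X_{k,i}$, the reward has mean $r(X_{k,i})$ and the next state has law $P(\cdot\mid X_{k,i})$.

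Let $\mu_{k,i}$ be the law of $X_{k,i}$ given $\mathcal H_{k,i-1}$, and put
$$\bar\mu_k\triangleq\frac1n\sum_i\mu_{k,i},\qquad Y_{k,i}\triangleq R_{k,i}+\gamma V_k(S'_{k,i}),\qquad \widehat L_k(f)\triangleq\frac1n\sum_i\bigl(f(X_{k,i})-Y_{k,i}\bigr)^2 .$$

**Assumption 4 (Approximate least squares).** The parameter $\widehat\theta_{k+1}$ is $\mathcal H_{k,n}$-measurable, and $\widehat L_k(\widehat Q_{k+1})\le\inf_{\mathcal F}\widehat L_k+\varepsilon_{{\rm opt},k}^2$ for a constant $\varepsilon_{{\rm opt},k}\ge0$.

The approximation error is the random variable $\varepsilon_{{\rm app},k}\triangleq\inf_{f\in\mathcal F}\|f-T^*\widehat Q_k\|_{2,\bar\mu_k}$. Let $N_\infty$ be the least size of a subset of $\mathcal F$ that is a $(B/n)$-net for $\|\cdot\|_\infty$.

**Theorem 3 (Residual bound).** *Let Assumptions 1–4 hold, with $B>0$ and $N_\infty<\infty$. Then for every $k$,*
$$\mathbb E\|e_k\|_{2,\bar\mu_k}\le\sqrt3\,\mathbb E\varepsilon_{{\rm app},k}+\sqrt2\,\varepsilon_{{\rm opt},k}+8B_{\rm res}\sqrt{\log(2N_\infty)/n}.$$
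*For $\delta\in(0,1)$, with probability at least $1-\delta$, all $k<K$ satisfy*
$$\|e_k\|_{2,\bar\mu_k}\le\sqrt3\,\varepsilon_{{\rm app},k}+\sqrt2\,\varepsilon_{{\rm opt},k}+8B_{\rm res}\sqrt{\log(2KN_\infty/\delta)/n}.$$

This implies the localized bound of HCK, whose coefficients are $3$, $2$ and $11$ (or $10$), with larger logarithms. Both the fit and its best competitor are random, so the proof treats them alike and sums one exponential moment over pairs of net points (Appendix B).

## 4 Transfers and rates

### 4.1 The main result

HCK impose their condition on the probability measure
$$\Xi_k\triangleq\tfrac14\bigl(\bar\rho\otimes\delta_{\pi^*}+\bar\rho\otimes\delta_{\pi_K}\bigr)\bigl((P^{\pi^*})^{K-1-k}+P^{\pi_{K-1}}\cdots P^{\pi_{k+1}}\bigr). \tag{3}$$
They write each $\bar\rho\otimes\delta_\pi$ as the series $(1-\gamma)\bigl[\rho\otimes\delta_\pi+\sum_{t\ge0}\gamma^{t+1}(\rho\otimes\delta_{\pi_K})(P^{\pi_K})^tP^\pi\bigr]$. This is the same measure, because $(\rho\otimes\delta_{\pi_K})(P^{\pi_K})^tP^\pi=\rho_{t+1}\otimes\delta_\pi$.

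**Assumption 5 (Transfer).** There are constants $C_{\rm tr},\omega_{\rm tr}\ge0$ such that, almost surely, some choice of the greedy selectors $\pi^*,\pi_1,\dots,\pi_{K-1}$ gives
$$\int|e_k|\,d\Xi_k\le\sqrt{C_{\rm tr}}\,\|e_k\|_{2,\bar\mu_k}+\omega_{\rm tr}\qquad\text{for all }k<K.$$

**Theorem 4 (Main result).** *Under Assumptions 1–5, almost surely,*
$$\operatorname{Loss}(\widehat\pi_K)\le\frac4{1-\gamma}\sum_{k<K}\gamma^{K-1-k}\Bigl[\sqrt{C_{\rm tr}}\,\|e_k\|_{2,\bar\mu_k}+\omega_{\rm tr}\Bigr]+\frac{4B\gamma^K}{1-\gamma}. \tag{4}$$
*If $\mathbb E\|e_k\|_{2,\bar\mu_k}\le\varepsilon_k$ for all $k$, the expected loss satisfies (4) with $\varepsilon_k$ in place of the norms. On any event where $\|e_k\|_{2,\bar\mu_k}\le\bar\varepsilon_k$ for all $k$, almost surely,*
$$\operatorname{Loss}(\widehat\pi_K)\le\frac{4(1-\gamma^K)}{(1-\gamma)^2}\max_{k<K}\Bigl[\sqrt{C_{\rm tr}}\,\bar\varepsilon_k+\omega_{\rm tr}\Bigr]+\frac{4B\gamma^K}{1-\gamma}.$$

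**Proof.** Two of the four terms in the product (3) are $\nu_k$ and $\nu_k^*$, so $\int e_k\,d(\nu_k-\nu_k^*)\le4\int|e_k|\,d\Xi_k$. Inserting this and Assumption 5 into (1), outcome by outcome, gives (4). Taking expectations, or summing the geometric weights, gives the other two claims. ∎

This is the main result of HCK, with $4B$ in place of their $8B$.

### 4.2 A pointwise transfer

In this subsection $A\subset\mathbb R^{d_A}$ is a convex body, metrized by a norm, with diameter $\ell_A$ and uniform law $\lambda_A$. For a bounded Borel $u$ on $A$, with $a,b$ ranging over $A$, let
$$\omega_u(\tau)\triangleq\sup_{\|a-b\|\le\tau}|u(a)-u(b)|,\qquad \omega^{\rm lin}_u(\tau)\triangleq\sup_b\inf_{v\in\mathbb R^{d_A}}\sup_{\|a-b\|\le\tau}|u(a)-u(b)-\langle v,a-b\rangle| .$$
If $S\subset\mathbb R^{d_S}$ is such a body too, define $\ell_S$ and $\lambda_S$ likewise. For a bounded Borel $h$ on $S\times A$, let $\omega_h^{\rm SA}(\tau,\tau')$ be the supremum of $|h(s,a)-h(s',a')|$ over $\|s-s'\|\le\tau$ and $\|a-a'\|\le\tau'$.

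**Lemma 5 (Shrinking toward a point).** *For $t,t'\in(0,1]$,*

*(i)* $\ \|u\|_\infty\le t^{-d_A/2}\|u\|_{2,\lambda_A}+\omega_u(t\ell_A)$;

*(ii)* $\ \|u\|_\infty\le(2^{1+d_A/2}+1)\,t^{-d_A/2}\|u\|_{2,\lambda_A}+3\,\omega_u^{\rm lin}(t\ell_A)$;

*(iii)* $\ \|h\|_\infty\le t^{-d_S/2}(t')^{-d_A/2}\|h\|_{2,\lambda_S\otimes\lambda_A}+\omega_h^{\rm SA}(t\ell_S,t'\ell_A)$.

**Proof.** Fix $b\in A$, draw $U\sim\lambda_A$ and put $b_t\triangleq b+t(U-b)$. This point lies in $A$, within $t\ell_A$ of $b$, and its $\lambda_A$-density is at most $t^{-d_A}$. So
$$\mathbb E|u(b_t)|\le\bigl(\mathbb E\,u(b_t)^2\bigr)^{1/2}\le t^{-d_A/2}\|u\|_{2,\lambda_A}.$$
For (i), take expectations in $|u(b)|\le|u(b_t)|+\omega_u(t\ell_A)$. For (ii), the difference $u(b)-2u(b_{t/2})+u(b_t)$ is unchanged when an affine function is subtracted from $u$. So $|u(b)|\le2|u(b_{t/2})|+|u(b_t)|+3\omega_u^{\rm lin}(t\ell_A)$, and we take expectations again. For (iii), argue as in (i) on $S\times A$, shrinking the state by $t$ and the action by $t'$. ∎

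Boundary points need no separate treatment.

### 4.3 Rates and lower bounds

Let $\lambda_S$ be a finite measure on $S$ and $\lambda_A$ a probability measure on $A$. The coverage conditions of HCK are
$$\text{floor:}\ \ \mu_{k,i}\ge c_\mu\,\lambda_S\otimes\lambda_A\ \text{ a.s. for all }k,i;\qquad\text{ceiling:}\ \ \rho,\ P(\cdot\mid s,a)\le D\lambda_S\ \text{ for all }s,a,$$
with $c_\mu,D>0$. A condition on $e$ below is required for every $e=f-T^*f'$ with $f,f'\in\mathcal F$, at every state, and at all radii up to the diameters. Convex bodies carry their uniform laws, and all smoothness constants are positive.

**Corollary 6 (Rates).** *Let Assumptions 1–4 and the floor hold, and let $\mathbb E\|e_k\|_{2,\bar\mu_k}\le a_n$ for all $k$. In (a)–(c) assume the ceiling as well, and put $x\triangleq\sqrt{D/c_\mu}\,a_n$. Then*
$$\mathbb E\operatorname{Loss}(\widehat\pi_K)\le\frac{\Phi}{(1-\gamma)^2}+\frac{4B\gamma^K}{1-\gamma}$$
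*in each of the following cases.*

*(a) If $\sup_ae(s,a)^2\le\Lambda\|e(s,\cdot)\|_{2,\lambda_A}^2$, then $\Phi=2\sqrt\Lambda\,x$. For finite $A$ and uniform $\lambda_A$, this holds with $\Lambda=|A|$.*

*(b) If $A$ is a convex body, $\omega_{e(s,\cdot)}(\tau)\le L\tau$ and $x\le L\ell_A$, then*
$$\Phi=4L^{d_A/(d_A+2)}\bigl(\ell_A^{d_A/2}x\bigr)^{2/(d_A+2)}.$$

*(c) Let $A$ be a convex body and $\omega^{\rm lin}_{e(s,\cdot)}(\tau)\le L\tau^\beta$ with $\beta\in(0,2]$. Fix any $\ell\ge\ell_A$ and put $y\triangleq\frac13(2^{1+d_A/2}+1)\ell^{d_A/2}x$. If $y\le L\ell^{\beta+d_A/2}$, then*
$$\Phi=12L^{d_A/(d_A+2\beta)}\,y^{2\beta/(d_A+2\beta)}.$$

*(d) Let $S,A$ be convex bodies and $\omega_e^{\rm SA}(\tau,\tau')\le L_S\tau+L_A\tau'$. Then $\Phi=8z$, provided that*
$$z\triangleq\Bigl(\frac{(L_S\ell_S)^{d_S/2}(L_A\ell_A)^{d_A/2}a_n}{2\sqrt{c_\mu}}\Bigr)^{2/(d_S+d_A+2)}\le\min\{L_S\ell_S,L_A\ell_A\}.$$

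The bounds in (a), (b) and (d) are half those of HCK. To compare (c), let $A$ contain a ball of radius $r_A$ and take $\ell=\ell_A+r_A$. HCK state (c) with $24$ in place of $12$, and with
$$\Bigl(\tfrac13(2^{d_A+1}+1)(\ell_A\ell/r_A)^{d_A}\Bigr)^{1/2}x$$
in place of $y$. This quantity is at least $y$, since $r_A\le\ell_A$ and $(2w+1)^2\le3(2w^2+1)$ for $w=2^{d_A/2}$. So (c) implies their bound on their whole range of $n$.

**Hard Instances.** Let $d_S\ge0$, $d_A\ge1$, $S=[0,1]^{d_S}$ and $A=[0,1]^{d_A}$, with the maximum norm. Let $\rho$ be uniform and $s_0$ the center of $S$. For $d_S=0$, $s_0$ is the only state. Given $L,\beta,M_S>0$, put
$$\sigma\triangleq\Bigl(\frac3{64\cdot2^{d_S}4^{d_A}M_SL^2N}\Bigr)^{1/(d_S+d_A+2\beta)},\qquad H\triangleq L\sigma^\beta .$$
Let $\mathcal V$ consist of the points of $[\sigma,1-\sigma]^{d_A}$ whose coordinates are odd multiples of $\sigma$. Fix a continuous $\psi:\mathbb R^{d_S+d_A}\to[0,1]$ with $\psi(0)=1$ that vanishes outside $(-1,1)^{d_S+d_A}$. In model $v\in\mathcal V$, every transition leads to $s_0$, and the reward is Bernoulli with mean $\frac12+h_v$, where
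$$h_v(s,a)\triangleq H\psi\bigl((s-s_0,a-v)/\sigma\bigr).$$

A *learner* chooses $N$ state–action pairs in sequence, using its past observations and internal randomness, and then outputs a policy $\widehat\pi$. All its choices are measurable. We require the conditional law of each chosen state to be at most $M_S\rho$. For $d_S=0$ we take $M_S=1$, and this is no restriction.

**Theorem 7 (Lower bounds).** *Let $N$ be so large that $\sigma\le\frac18$ and $H\le\frac14$.*

*(i) Every learner has $\max_v\mathbb E_v\operatorname{Loss}(\widehat\pi)\ge\gamma H/(2(1-\gamma))$. For $d_S=0$, the bound improves to $H/(2(1-\gamma))$.*

*(ii) There is a class $\mathcal F$ with $\log|\mathcal F|=O(\log N)$ that is Bellman complete and contains $Q^*$ in every model. With uniform sampling and exact least squares, Assumptions 1–4 and the floor hold, and so does the ceiling if $d_S=0$. With $C$ depending only on $\psi$:*

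- *$\omega^{\rm SA}_e(\tau,\tau')\le CL\max\{\tau,\tau'\}^\beta$ if $\psi$ is Lipschitz and $\beta\le1$;*
- *$\omega^{\rm lin}_{e(s,\cdot)}(\tau)\le CL\tau^\beta$ if $\psi$ is Lipschitz and $\beta\le1$, or if $\nabla\psi$ is Lipschitz and $\beta\le2$.*

The cases $d_S=0$ and $\beta=1$ are the two lower bounds of HCK, with their constants. Their profiles are $(1-\|x\|)_+$ for $\beta\le1$ and $\prod_i(1-x_i^2)_+^2$ otherwise. The second profile alone would serve in every case.

**Proof of Theorem 1.** Completeness and exact least squares give $\varepsilon_{{\rm app},k}=\varepsilon_{{\rm opt},k}=0$. By Theorem 3 we may take $a_n=8B_{\rm res}\sqrt{K\log(2N_\infty)/N}$. Also $\gamma^K\le e^{-(1-\gamma)K}\le1/N$. Corollary 6 gives the three rates, and Theorem 7 gives the matching exponents. ∎

## 5 Discussion

**What Is Simpler and What Is Borrowed.** The theorems and the hard instances are due to HCK, and the techniques have the precedents named in Section 1. The contribution is a route through them that needs no operator recursion, empirical norm, smoothed measure or Pinsker inequality. The Bernoulli divergence computation of HCK survives as one line of Appendix D. We do not revisit their supplementary results, such as the $n^{-1/4}$ bound through sequential complexities. Neither Theorem 1 nor Theorem 4 needs that bound, and it can be inserted into (4) unchanged.

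**Smoothness above Two.** HCK leave $\beta>2$ open and suggest interpolation at each state. The proof of Lemma 5 carries this out. Suppose that, for an integer $m\ge\beta$, the $m$-th differences of the residuals with action step $w$ are at most $L\|w\|^\beta$ in absolute value. The difference along $b,b_{t/m},\dots,b_t$ gives, for $u=e(s,\cdot)$,
$$\|u\|_\infty\le2^m(m/t)^{d_A/2}\|u\|_{2,\lambda_A}+L(t\ell_A)^\beta .$$
By (9) below, the rate is again $N^{-\beta/(d_A+2\beta)}$ up to logarithms. Theorem 7(i) matches it. Indeed, for $\psi\in C^m$ the $m$-th differences of $h_v$ are at most $CH\min\{1,\|w\|/\sigma\}^m\le CL\|w\|^\beta$.

**Remaining Problems.** The powers of $(1-\gamma)^{-1}$ in the upper and lower bounds still differ. Replay is not covered, because Appendix B needs the target to be fixed before the batch is drawn.

## AI Disclosure

This paper was written by Claude (Anthropic). Its proofs have not been independently refereed.

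## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. E. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
- A. Antos, C. Szepesvári and R. Munos. Fitted Q-iteration in continuous action-space MDPs. *NeurIPS*, 2007.
- D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. $\mathcal X$-armed bandits. *JMLR*, 2011.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
- S. Gerchinovitz, P. Ménard and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 2020.
- M. Haußmann, M. M. Çelikok and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
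- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- G. Lin, R. Miao and X. Zhang. Finite-sample theory for fitted Q-iteration when actions are functions. arXiv:2609.36390, 2026.
- R. Munos. Performance bounds in $L^p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.
- A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.
- Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy and W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*, 2023.
- T. Xie and N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.

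# Appendix

## A Proofs for Section 2

**Proof of Proposition 2.** Identity (2) is the difference of
$$e_k+G_{k+1}=V_{k+1}-r-\gamma PV_k\qquad\text{and}\qquad G^*=V^*-r-\gamma PV^* .$$

*Telescoping.* Integrate (2) against $\gamma^{K-1-k}(\nu_k-\nu_k^*)$ and sum over $k<K$. On the left, $G_{k+1}$ vanishes under $\nu_k$ and $G^*$ vanishes under $\nu_k^*$. On the right, $\int Pu_k\,d\nu_k=\int u_k\,d\nu_{k-1}$ for $k\ge1$, and likewise for $\nu^*_k$, so the sum telescopes. The term in $u_K$ cancels because both trajectories start from $\bar\rho$. Hence
$$\sum_{k<K}\gamma^{K-1-k}\Bigl(\int G^*d\nu_k+\int G_{k+1}\,d\nu_k^*\Bigr)=\sum_{k<K}\gamma^{K-1-k}\int e_k\,d(\nu_k-\nu_k^*)+\gamma^K\int Pu_0\,d(\nu_0-\nu_0^*). \tag{5}$$
The last term is at most $4B\gamma^K$, as $|u_0|\le2B$. The gaps are nonnegative, so the left side is at least $\int G^*d\nu_{K-1}$.

*The loss.* For $w\triangleq V^*-V^{\pi_K}$, the Bellman equations give $G^*(s,\pi_K(s))=w(s)-\gamma Pw(s,\pi_K(s))$. Integrating against $\bar\rho=(1-\gamma)\sum_t\gamma^t\rho_t$ gives $\int G^*d\nu_{K-1}=(1-\gamma)\int w\,d\rho$. The same formula with a point mass in place of $\rho$ shows that $w\ge0$. So $\int w\,d\rho=\operatorname{Loss}(\pi_K)$, and (1) follows. ∎

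## B Proofs for Section 3

**Proof of Theorem 3.** Fix $k$ and drop it from the data, the design and the errors. Write $b\triangleq B_{\rm res}$, $h\triangleq T^*\widehat Q_k$ and $\|\cdot\|\triangleq\|\cdot\|_{2,\bar\mu}$. Every $f\in\mathcal F$ has $|f-h|\le b$ and $|f(X_i)-Y_i|\le b$. Since $\widehat Q_k$ is $\mathcal H_0$-measurable, Assumption 3 gives $\mathbb E[Y_i\mid\mathcal H_{i-1},X_i]=h(X_i)$.

*One pair.* Fix $f,f'\in\mathcal F$ and let
$$W_i\triangleq(f'(X_i)-Y_i)^2-(f(X_i)-Y_i)^2,\qquad q_i\triangleq\int(f-h)^2d\mu_i,\qquad q_i'\triangleq\int(f'-h)^2d\mu_i .$$
Then $|W_i|\le b^2$ and $|W_i|\le2b\,|f-f'|(X_i)$. Given $\mathcal H_{i-1}$, the variable $W_i$ has mean $q_i'-q_i$ and second moment at most $8b^2(q_i+q_i')$. Take $\lambda\triangleq1/(16b^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{\lambda W_i}\mid\mathcal H_{i-1}]\le1+\lambda(q_i'-q_i)+\tfrac\lambda2(q_i+q_i')\le e^{\lambda(3q_i'-q_i)/2}.$$
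The right side is $\mathcal H_{i-1}$-measurable. Dividing by it and conditioning successively, we obtain
$$\mathbb E\exp\frac{n\,\Gamma(f,f')}{32b^2}\le1,\qquad \Gamma(f,f')\triangleq\|f-h\|^2-3\|f'-h\|^2-2\widehat L(f)+2\widehat L(f'). \tag{6}$$

*All pairs.* Moving $f$ and $f'$ to their nearest net points changes each square in $\Gamma$ by at most $2bB/n\le2b^2/n$. So it changes $\Gamma$ by at most $16b^2/n$. By Assumption 4,
$$\|e_k\|^2-3\varepsilon_{\rm app}^2-2\varepsilon_{\rm opt}^2\le\sup_{f'\in\mathcal F}\Gamma(\widehat Q_{k+1},f')\le\max_{f,f'\text{ in the net}}\Gamma(f,f')+\frac{16b^2}n .$$
Let $J$ be the positive part of the left side. Summing (6) over the $N_\infty^2$ pairs gives
$$\mathbb E\exp\frac{nJ}{32b^2}\le1+e^{1/2}N_\infty^2\le(2N_\infty)^2. \tag{7}$$

By Jensen's inequality, $\mathbb EJ\le64b^2\log(2N_\infty)/n$. By Markov's inequality, $J\le64b^2\log(2KN_\infty/\delta)/n$ outside an event of probability at most $\delta/K$. Finally,
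$$\|e_k\|\le\sqrt3\,\varepsilon_{\rm app}+\sqrt2\,\varepsilon_{\rm opt}+\sqrt J .$$
The two claims follow from $\mathbb E\sqrt J\le\sqrt{\mathbb EJ}$ and from a union bound over $k$. ∎

## C Proofs for Section 4

**Proof of Corollary 6.** Suppose that, for constants $\kappa,\omega\ge0$ and all $k$ and $s$,
$$\sup_a|e_k(s,a)|\le\kappa\,\|e_k(s,\cdot)\|_{2,\lambda_A}+\omega. \tag{8}$$
The state marginal of $\nu\in\{\nu_k,\nu_k^*\}$ is a mixture of $\rho$ and of laws $P(\cdot\mid s,a)$, so the ceiling bounds it by $D\lambda_S$. Integrating (8), and using Jensen's inequality and the floor, gives $\int|e_k|\,d\nu\le\kappa\sqrt{D/c_\mu}\,\|e_k\|_{2,\bar\mu_k}+\omega$. By (1), the claimed bound holds with
$$\Phi=2(\kappa x+\omega). \tag{9}$$
It remains to choose the scales. If $a_n=0$, let them tend to zero instead.

(a) Here (8) holds with $\kappa=\sqrt\Lambda$ and $\omega=0$.

(b) Use Lemma 5(i) with $t=\tau/\ell_A$, where $\tau\triangleq(\ell_A^{d_A/2}x/L)^{2/(d_A+2)}\le\ell_A$. Then $\kappa x=L\tau$, and we may take $\omega=L\tau$.

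(c) Use Lemma 5(ii) with $t=\tau/\ell$, where $\tau\triangleq(y/L)^{2/(d_A+2\beta)}\le\ell$. Then $\kappa x=3y\tau^{-d_A/2}=3L\tau^\beta$. Since $t\ell_A\le\tau$, we may take $\omega=3L\tau^\beta$.

(d) Use Lemma 5(iii) with $t=z/(L_S\ell_S)$ and $t'=z/(L_A\ell_A)$. The floor and the definition of $z$ give
$$\mathbb E\bigl[t^{-d_S/2}(t')^{-d_A/2}\|e_k\|_{2,\lambda_S\otimes\lambda_A}\bigr]\le2z,$$
and the modulus is at most $2z$. Since $\int e_k\,d(\nu_k-\nu_k^*)\le2\|e_k\|_\infty$, inequality (1) gives $\Phi=8z$ without the ceiling. ∎

## D Lower bounds

**Proof of Theorem 7(i).** The open cubes $A_v$ of radius $\sigma$ around the points $v\in\mathcal V$ are disjoint, and
$$|\mathcal V|=\lfloor1/(2\sigma)\rfloor^{d_A}\ge\max\{4,(4\sigma)^{-d_A}\}.$$
Put $p_v\triangleq\widehat\pi(A_v\mid s_0)$, so that $\sum_vp_v\le1$.

*Value gap.* In model $v$, the function $w\triangleq V^*-V^{\widehat\pi}$ satisfies
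$$w(s)=\max_ah_v(s,a)-\int h_v(s,a)\,\widehat\pi(da\mid s)+\gamma w(s_0).$$
So $w(s_0)\ge H(1-p_v)/(1-\gamma)$, and $w\ge\gamma w(s_0)$ everywhere. Both claims follow once the average of $\mathbb E_vp_v$ over $v$ is at most $\frac12$.

*Likelihood ratio.* Let $\mathbb E_0$ refer to the model with mean reward $\frac12$, and let $X_t$ and $R_t$ be the $t$-th pair and reward. The models differ only in their rewards. So the likelihood ratio of model $v$ is
$$Z_v=\prod_{t\le N}\bigl(1+2(2R_t-1)h_v(X_t)\bigr),$$
with $\mathbb E_0Z_v=1$ and $\mathbb E_vp_v=\mathbb E_0[p_vZ_v]$. Under $\mathbb E_0$, the sign $2R_t-1$ is fair given the past and $X_t$. As $h_v\le\frac14$,
$$-\mathbb E_0\log Z_v=\frac12\,\mathbb E_0\sum_t\log\frac1{1-4h_v(X_t)^2}\le\frac83\,\mathbb E_0\sum_th_v(X_t)^2 .$$
Disjointness gives $\sum_vh_v(s,a)^2\le H^2\mathbf 1\{\|s-s_0\|<\sigma\}$. Each chosen state falls in this set with probability at most $M_S(2\sigma)^{d_S}$. By the choice of $\sigma$, the average of $-\mathbb E_0\log Z_v$ over $v$ is at most
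$$\tfrac83\,NH^2M_S(2\sigma)^{d_S}(4\sigma)^{d_A}=\tfrac18 .$$

*A linear inequality.* Apply $\log x\le x-1$ at $Z_v/2$ with weight $p_v$, and at $3Z_v/2$ with weight $1-p_v$. Adding the two gives
$$p_vZ_v\le\tfrac32Z_v-1-\log Z_v+p_v\log3-\log\tfrac32 .$$
Take $\mathbb E_0$ and average over $v$:
$$\frac1{|\mathcal V|}\sum_v\mathbb E_vp_v\le\frac12+\frac18+\frac14\log3-\log\frac32=\frac12+\frac18-\frac14\log\frac{27}{16}<\frac12,$$
because $(27/16)^2>e$. ∎

**Proof of Theorem 7(ii).** Put $c\triangleq\frac12+\gamma(\frac12+H)/(1-\gamma)$ and $\mathcal F\triangleq\{c+h_u:u\in\mathcal V\}$. Then $\log|\mathcal F|\le d_A\log(1/\sigma)=O(\log N)$. In model $v$,
$$T^*(c+h_u)=\tfrac12+h_v+\gamma(c+H)=c+h_v .$$
So $\mathcal F$ is Bellman complete, $Q^*=c+h_v$, and every residual has the form $h_u-h_v$.

All these functions are continuous and $P$ is constant, so Assumptions 1 and 2 hold with $R_{\max}=1$ and $B=(1-\gamma)^{-1}$. Independent uniform sampling, with least-squares ties broken in a fixed order, gives Assumptions 3 and 4 and the floor with $c_\mu=1$. For $d_S=0$, the ceiling holds with $D=1$.

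If $\psi$ is Lipschitz, a residual changes by at most $CH\min\{1,\tau/\sigma\}$ over distance $\tau$. This also bounds its affine modulus, by taking slope zero. If $\nabla\psi$ is Lipschitz, slope zero and Taylor's formula together bound the affine modulus by $CH\min\{1,\tau/\sigma\}^2$. Both claims follow from
$$H\min\{1,\tau/\sigma\}^j\le H(\tau/\sigma)^\beta=L\tau^\beta\qquad\text{for }\beta\le j. \qquad∎$$
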